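# Exact Location of a Discontinuous Informative–Overconfident Transition in Mismatched Ising Inference at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer infers an Ising configuration from Gaussian bond measurements, assuming an inverse temperature $\beta_Q$ and a noise strength $\Delta_Q$ that may differ from the true $\beta$ and $\Delta$. How cold can the assumed prior be before it overrides accurate data? We show that the problem has an exact duality exchanging $\beta_Q$ with $\Delta_Q^{-2}$. For every $d\ge3$ and sufficiently small $\beta,\Delta,\Delta_Q$, we prove that the long-distance truth–posterior correlation jumps on the self-dual surface $\beta_Q\Delta_Q^2=1$, whose position does not depend on the true parameters. Just below the surface, the correlation is close to the square of a percolation probability. Just above it, the correlation is close to zero while the posterior stays ordered. It vanishes exactly, giving an overconfident phase, in two cases: near the surface when $\Delta/\Delta_Q^2$ is also small, and for all $\beta_Q>\Delta_Q^{-2}$ when $d$ is large. This phase is magnetized, and its assumed prior is colder than critical. In two dimensions, for every paramagnetic $\beta$, reconstruction fails on the self-dual surface at all noise levels, and a neighborhood of the surface is uninformative when $\Delta/\Delta_Q^2$ is small.

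---

*Introduction.*—When spins are inferred from noisy bond measurements, the posterior is a random-bond Ising model, and learning the relative orientation of distant spins is an ordering transition [2–5]. Sun, Wan, Jian, and Yao [1] studied this problem for an observer with the wrong parameters; see also Ref. [6] for two dimensions. Using replica field theory and three-dimensional simulations, they found an *overconfident* phase, in which posterior samples agree with each other but not with the truth.

Their phase diagram for temperature mismatch ends at $\beta_Q=\beta_c$, where the assumed prior becomes critical. Beyond that line the prior favors the uniform configuration, while the data favor the true one. It is not evident where the prior takes over, whether both orders can be present together, or whether a disordered phase separates them.

Here we answer these questions at low noise and high true temperature, in the ranges specified in Theorems 1–3. For $d\ge3$ the prior takes over discontinuously, exactly at $\beta_Q=\Delta_Q^{-2}$. We know of no earlier exact location of a boundary between these two phases on $\mathbb Z^d$.

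The location comes from a duality. Its restriction to the matched line $\beta=\Delta^{-2}$ is the enlarged Nishimori symmetry of Refs. [7,8], and related gauge identities for correlated disorder appear in Ref. [9]. A duality alone does not place a transition at its fixed point, as the two-dimensional case shows. The main work is a Peierls argument based on the method of Ding and Zhuang for the random-field Ising model [12–14]. That method, including its general form in Ref. [15], uses a symmetry between the competing phases, which holds here only on the self-dual surface. To leave the surface without correlation inequalities, we introduce a variational rule for choosing which contours to erase. The proofs are in the Supplemental Material (SM).

*Model and order parameters.*—On a $d$-dimensional torus, draw the true configuration $\xi$ from the Ising model at $0\le\beta<\beta_c$. For a bond $e=\{x,y\}$ write $\xi_e=\xi_x\xi_y$, and similarly for other spins. The record is $M_e=\xi_e(1+\Delta z_e)$, with independent standard Gaussians $z_e$. The observer's posterior is

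$$Q(s|M)\propto\exp\sum_e\big(\beta_Q+M_e/\Delta_Q^2\big)s_e,\qquad \beta_Q\ge0 .$$

As in Ref. [1], the relative spins $\sigma_x=\xi_xs_x$ form an Ising model. We write its couplings as

$$J_e=\begin{cases}K+\omega z_e,&\xi_e=+1,\\ h+\omega z_e,&\xi_e=-1,\end{cases}\qquad K=\Delta_Q^{-2}+\beta_Q,\quad h=\Delta_Q^{-2}-\beta_Q,\quad \omega=\frac{\Delta}{\Delta_Q^{2}}. \tag{1}$$

We call the first kind of bond *stiff* and the second a *wall*. The *color* of a site $x$ is $\xi_x$, and a *cluster* is a maximal connected set of one color.

We use the two correlations of Ref. [1] and the ordinary magnetic correlation of the posterior:

$$C_P(x,y)=\mathbb E\langle\sigma_x\sigma_y\rangle_Q,\qquad C_Q(x,y)=\mathbb E\langle\sigma_x\sigma_y\rangle_Q^2,\qquad C_M(x,y)=\mathbb E\langle s_xs_y\rangle_Q .$$

The thermodynamic limit is taken first, along any sequence of tori for which these correlations and the law of $(\xi,z,\sigma)$ converge. Let $q_P$ and $q_M$ be the long-distance limits of $C_P$ and $C_M$, and let $q_Q$ be the lower limit of $C_Q$. Jensen's inequality gives $C_Q\ge\max(C_P^2,C_M^2)$. Hence $q_P>0$ makes a phase informative, and $q_P=0<q_M$ makes it overconfident. A phase is uninformative if $C_Q\to0$.

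*Duality between prior and data.*—The change to relative spins maps the family of mismatched problems to itself.

**Proposition 1.** *For $\beta_Q>0$, the map*

$$(\beta_Q,\Delta_Q,\Delta)\longmapsto\Big(\Delta_Q^{-2},\ \beta_Q^{-1/2},\ \frac{\Delta}{\beta_Q\Delta_Q^2}\Big), \tag{2}$$

*which is $h\mapsto-h$ at fixed $\beta,K,\omega$, exchanges $C_P$ with $C_M$ and preserves $C_Q$.*

*Proof.* The couplings of $\sigma$ are $\Delta_Q^{-2}+\beta_Q\xi_e+\omega z_e$. Those of $s$ are $\beta_Q+\Delta_Q^{-2}\xi_e+\omega z_e'$, where the $z'_e=\xi_ez_e$ are again standard Gaussians independent of $\xi$. So $(\xi,z',s)$ has the law that $(\xi,z,\sigma)$ has at the dual parameters. ∎

For example, the dual of the Bayes-matched surface is $\Delta_Q^{-2}=\beta$, $\beta_Q=\beta^2\Delta^2$. There $C_P$ equals the clean Ising correlation for every $\Delta$.

At $h=0$ the duality is part of a local symmetry, which $h$ breaks only weakly.

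**Lemma 1.** *On a torus, fix $\xi$ and a union $V$ of clusters, with edge boundary $\partial V$. Negating $\sigma$ on $V$ and $z$ on $\partial V$ changes the joint density of $(z,\sigma)$ by a factor of at most $e^{4|h||\partial V|}$. In particular, if $y$ is not in the cluster $V$ of $x$, then*

$$\big|\mathbb E[\sigma_x\sigma_y\mid\xi]\big|\le2|h|\,|\partial V|. \tag{3}$$

*Proof.* Each bond of $\partial V$ is a wall, and its term $J_e\sigma_e$ changes by $-2h\sigma_e$. The other terms do not change. Every Boltzmann weight, and hence the partition function, therefore changes by a factor of at most $e^{2|h||\partial V|}$. For Eq. (3), note that the move reverses $\sigma_x\sigma_y$. ∎

*Inference in three and more dimensions.*—Let $\theta$ be the probability that the origin lies in an infinite cluster when $\beta=0$. It is positive for $d\ge3$ [17], so both colors percolate.

At large $K$ the two infinite clusters behave as interpenetrating ferromagnets. If their relative spins are aligned, the observer has recovered the truth. If they are opposed, the observer believes that the configuration is uniform. The walls act on this relative orientation as a random field of mean $h$, which suggests a first-order transition at $h=0$ [10,11].

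We prove this when

$$\beta\le\varepsilon,\qquad K\ge1/\varepsilon,\qquad\omega\le\varepsilon K. \tag{4}$$

These conditions hold for every $\beta_Q\ge0$ once $\beta,\Delta,\Delta_Q^2\le\varepsilon$. In particular they cover the matched-noise cut $\Delta=\Delta_Q$ of Ref. [1] at small $\beta$ and $\Delta$.

**Theorem 1 (the jump).** *Let $d\ge3$ and $\kappa>0$. There is $\varepsilon=\varepsilon(d,\kappa)>0$ such that, under (4) and for all sufficiently distant $x,y$,*

$$|C_P-\theta^2|\le\kappa,\quad|C_M|\le\kappa\qquad\text{if }0<h\le\varepsilon,$$

$$|C_P|\le\kappa,\quad|C_M-\theta^2|\le\kappa\qquad\text{if }-\varepsilon\le h<0 .$$

**Theorem 2 (the phases).** *There is a dimension $d_0$, and for each $d\ge3$ an $\varepsilon=\varepsilon(d)>0$, with the following property. Assume (4) and one of*

*(a) $|h|+\omega\le\varepsilon$;*

*(b) $d\ge d_0$, with $h$ arbitrary.*

*Then $q_P$ and $q_M$ exist, and*

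$$(q_P,q_M)=\begin{cases}(m^2,\,0),&\beta_Q\Delta_Q^2<1,\\ (m^2/2,\,m^2/2),&\beta_Q\Delta_Q^2=1,\\ (0,\,m^2),&\beta_Q\Delta_Q^2>1.\end{cases} \tag{5}$$

*The number $m$ depends on the parameters, with $m^2\ge\theta^2/2$ in case (a) and $m^2\ge0.9$ in case (b). On the self-dual surface, the limiting state is an equal mixture of an informative state and an overconfident one.*

In both theorems $|h|$ may be arbitrarily small compared with $\omega$. An arbitrarily small change in the assumed temperature thus reverses the observer's conclusion.

The failure is due to the observer. For $\beta,\Delta,\Delta_Q^2\le\varepsilon$, the same record permits reconstruction with $0<h\le\varepsilon$. By the Bayes inequality of Ref. [1], the Bayes posterior is then informative as well.

*Two-dimensional inference.*—In the plane neither color percolates, and the outcome is different.

**Theorem 3.** *Let $d=2$ and $0\le\beta<\beta_c$. If $\beta_Q\Delta_Q^2=1$, then $q_P=0$ for every $\Delta$ and $\Delta_Q$. Moreover, there is $\varepsilon(\beta)>0$ such that the posterior is uninformative whenever $|h|+\omega\le\varepsilon(\beta)$, however large $K$ is.*

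The window that contains a direct transition in Theorem 2(a) is therefore disordered in two dimensions.

*Concluding remarks.*—In the regime of Theorems 1 and 2, the competition between a cold prior and accurate data is decided by the single number $\beta_Q\Delta_Q^2$. The overconfident phase found here has $\beta_Q>\beta_c$ and is magnetized. Our results do not address the glassy overconfident phase that Ref. [1] finds for $\beta_Q<\beta_c$.

For matched noise in $d=3$, we locate the jump exactly, but show only that $C_P$ is small just beyond it. Exact vanishing would require control of the finite clusters, which we obtain only in high dimensions (Lemma 2). It also remains open how far the transition persists as $\beta$ and $\Delta$ grow.

---

# Supplemental Material

## I. Blocks and percolation estimates

### A. Conventions

In Secs. I–IV, $d\ge3$. By Proposition 1 we may assume $h\ge0$.

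Let $\mathbb P$ be the limiting law of $(\xi,z,\sigma)$. It is invariant under translations and under $\xi\mapsto-\xi$. The pair $(\xi,z)$ is mixing, and given this pair, $\sigma$ has a Gibbs distribution for $J$. We add independent uniform variables $U_e\in[0,1]$, and call a bond *live* if it is stiff or if $U_e\le4|J_e|$. A subscript $0$ on $\mathbb P$ or $\mathbb E$ means $\beta=0$.

Distances are in the sup norm. For $u\in\mathbb Z^d$, the block $u$ is $\Lambda_u=Lu+[0,L)^d$. Let $\Lambda_u'$ and $\Lambda_u''$ be the concentric boxes of sides $3L$ and $5L$. A bond *belongs* to the block containing its lower endpoint. Paths of sites use nearest-neighbor steps. Blocks are adjacent when $|u-v|=1$, and connectedness of sets of blocks refers to this adjacency.

A site is *tied* if its cluster has diameter at least $L$, and *loose* otherwise. For sites of $\Lambda'_u$, this is determined by $\xi$ in $\Lambda_u''$.

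The site percolation threshold is below $1/2$ for $d\ge3$ [17]. Standard results on the supercritical phase [18,19] therefore give the following under $\mathbb P_0$.

- **(F1)** Each color percolates in a half-space.
- **(F2)** The cluster of the origin is finite with diameter at least $r$ with probability at most $Ce^{-cr}$.
- **(F3)** With probability tending to one as $L\to\infty$, the coloring restricted to a box of side $5L$ has exactly one cluster of each color with diameter at least $L$.

Apply (F1) to two complementary half-spaces. It follows that a given bond is a wall joining two infinite clusters with probability at least $3\rho$, for some $\rho=\rho(d)\in(0,1/3]$.

We fix

$$\delta=\min\Big(\frac{\rho}{4d},\frac{\theta}{200},\frac{\kappa}{8}\Big),\qquad M=2+\frac{2^{d+3}}{\delta},\qquad\eta=\frac1{6M},$$

with $\kappa=1$ in Theorem 2. We then choose $L$ large, and $\varepsilon$ last. In particular, we arrange that $|\mathbb P(0\text{ tied})-\theta|\le\delta$. Unless stated otherwise, $C$ and $c$ depend only on $d$.

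### B. Finite clusters in high dimensions

**Lemma 2.** *There is $d_0$ such that, for $d\ge d_0$, we have $\theta\ge0.99$, and the following event has $\mathbb P_0$-probability at most $e^{-cr}$: some path from the origin to distance $r$ consists of sites in finite clusters.*

*Proof.* Let $k=\lfloor d/3\rfloor$. Through each site $x$ pass $k$ three-dimensional coordinate subspaces that meet only at $x$. Consider the cluster of $x$ within the $j$th subspace, and let $N_j(x)$ be the maximum of $r_0$ and one plus its radius. These variables are independent, because they are unchanged by reversing all colors. Hence $1-\theta(d)\le(1-\theta(3))^k$.

Put $p_r=\mathbb P_0(N_j=r)$. Then $p_{r_0}\le1-\theta(3)$, and (F2) bounds $p_r$ for $r>r_0$. We can therefore choose $r_0$ and $t>0$, independently of $d$, so that

$$\vartheta=\sum_{r<\infty}e^{2tr}\sqrt{p_r}<1 .$$

A *star* is a tuple $(x;r_1,\dots,r_k)$. It *occurs* if $N_j(x)=r_j$ for all $j$. This event has probability $\prod_jp_{r_j}$ and depends only on the star's *support*, the union of the $k$ three-dimensional boxes of radii $r_j$ about $x$. With $R=\sum_jr_j$, the support has at most $(3R)^3$ sites and diameter at most $2R$.

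Every site in a finite cluster is the center of an occurring star. The event in the lemma thus gives a sequence of occurring stars in which the first support contains $0$, consecutive supports meet or are nearest neighbors, and the last reaches distance $r$. The values of $R$ sum to at least $r/3$.

In a shortest such sequence, nonconsecutive supports are disjoint. The odd-numbered stars are then independent, and so are the even-numbered ones. The probability that all occur is therefore at most the product of the square roots of their probabilities. Summing over sequences gives the bound

$$e^{-tr/3}\sum_{n\ge1}\Big[\sum_{r_1,\dots,r_k}(2d+1)(3R)^6e^{tR}\prod_j\sqrt{p_{r_j}}\Big]^n\le e^{-tr/3}\sum_{n\ge1}\big(C_t\,d\,\vartheta^k\big)^n ,$$

where $C_t$ does not depend on $d$. For large $d$ the last sum is at most one. ∎

### C. Regular blocks

Let $N_u$ be the number of walls belonging to $u$ whose endpoints are both tied. Let $Y_u$ be the sum of $\sigma_e$ over the other walls belonging to $u$. We call $u$ *regular* if the following conditions hold.

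- **(R1)** $\Lambda_u$ contains tied sites of both colors, and any two tied sites of equal color in $\Lambda'_u$ are joined by stiff bonds within $\Lambda''_u$.
- **(R2)** $N_u-Y_u\ge\rho L^d$.
- **(R3)** Every path of loose sites and live bonds that starts in $\Lambda_u$ has diameter less than $L$.

Condition (R3) is imposed only in the proof of Theorem 2.

**Lemma 3.** *Take $L$ large and then $\varepsilon$ small, and assume the hypotheses of Theorem 1 or 2. Almost surely, every sufficiently large connected set of blocks $S\ni0$ contains at most $\eta|S|$ irregular blocks and satisfies $\sum_{e\text{ touching }S}|z_e|\le CL^d|S|$.*

*Proof.* There are at most $C^n$ connected sets $S\ni0$ of size $n$. The second assertion thus follows from the exponential Markov inequality and Borel–Cantelli.

For the first, we split irregularity into at most four kinds of failure. For each kind, we show that it occurs on all blocks of a finite set $F$ with probability at most $p^{|F|}$. Here $F$ has mutual distances at least $6$, and $p$ is as small as we wish. This suffices: more than $\eta n$ irregular blocks include at least $\eta n/(4\cdot6^d)$ that fail in the same way and are congruent modulo $6$. A union bound and Borel–Cantelli then apply.

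For $\beta$ small, the conditional law of $\xi$ in $\Lambda_u''$, given the exterior, has density at most $2$ with respect to the uniform law. Hence, for nonnegative functions $\varphi_u$ of $(\xi,z,U)$ in $\Lambda_u''$,

$$\mathbb E\prod_{u\in F}\varphi_u\le\prod_{u\in F}2\,\mathbb E_0\varphi_u. \tag{S1}$$

*Condition (R1).* Its failure has small $\mathbb P_0$-probability by (F3) and the ergodic theorem.

*Condition (R2) when $h\le\varepsilon$.* The event $N_u<2\rho L^d$ has small $\mathbb P_0$-probability by the ergodic theorem. It remains to treat $Y_u>\rho L^d$, which we do on a large torus before passing to the limit.

Fix $\xi$, and consider the loose clusters that touch walls belonging to blocks of $F$. Apply the move of Lemma 1 to a uniformly random subfamily of them. For $\varepsilon$ small, this changes probabilities by a factor of at most $\exp(8d(3L)^dh|F|)\le2^{|F|}$.

With respect to the random subfamily, the $Y_u$ are independent. The second moment of $Y_u$ is at most the number $n_u$ of ordered pairs of walls of $u$ that touch a common loose cluster. Chebyshev's inequality gives

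$$\mathbb P(Y_u>\rho L^d\ \ \forall u\in F\mid\xi)\le\prod_{u\in F}\frac{2n_u}{\rho^2L^{2d}} .$$

By (F2), $\mathbb E_0n_u\le CL^d$. Now apply (S1).

*Condition (R2) when $d\ge d_0$.* With $\mathbb P_0$-probability tending to one, more than $49\%$ of the bonds of $u$ are walls and fewer than $3\%$ have a loose endpoint. Then $N_u-Y_u\ge0.43\,dL^d\ge\rho L^d$, whatever $\sigma$ is.

*Condition (R3).* In case (a), with high probability no wall in $\Lambda_u''$ is live. A live path from $\Lambda_u$ then stays in one cluster until its diameter reaches $L$, so (R3) holds. In case (b), Lemma 2 bounds the probability of any path of loose sites of diameter $L$ from $\Lambda_u$ by $L^de^{-cL/2}$. ∎

## II. An upper bound on the gain of a surgery

Let $\mathcal G=\{\pm1\}^2$, with componentwise multiplication. The *type* of $g=(g^+,g^-)$ is $g^+g^-$.

A *surgery* consists of three pieces of data:

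- a finite set of blocks $D$;
- a function $g:\mathbb Z^d\setminus D\to\mathcal G$ that is constant on components and equals $(1,1)$ on the infinite component;
- a spin configuration $\tau$ on the blocks of $D$.

It replaces $\sigma$ by $\sigma'$, where $\sigma'=\tau$ on $D$, and $\sigma'_x=g^{\xi_x}(u)\,\sigma_x$ for $x\in\Lambda_u$ with $u\notin D$. Let $W$ be the set where $g$ has type $-1$. Let $z^W$ be $z$ negated on all walls belonging to $W$. The *gain* of the surgery is the finite sum

$$G=\sum_e\big[J_e(z^W)\sigma'_e-J_e(z)\sigma_e\big].$$

The next lemma adapts the joint flip of spins and disorder from Ref. [12] and the multiscale count from Ref. [13].

**Lemma 4.** *There is $A=A(d,L)$ such that, almost surely, for every sufficiently large connected $S\ni0$, every surgery with $D\subset S$ has $G\le A(1+\omega)|S|$.*

*Proof.* Fix $|S|=n$ and work on a large torus, conditionally on $\xi$. Let $Z(z)$ be the partition function, and put $X_W=\ln[Z(z^W)/Z(z)]$.

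There are at most $e^{CL^dn}$ choices of $S$ and the surgery. Each map $\sigma\mapsto\sigma'$ is at most $2^{L^dn}$-to-one, so

$$\langle e^G\rangle_Q\le2^{L^dn}e^{X_W}.$$

Suppose that $X_W\le A_1\omega n$ for all possible $W$. For $A$ large, Markov's inequality and a union bound then show that the probability of any gain above $A(1+\omega)n$ is at most $e^{-n}$.

It remains to control $X_W$. View $X_W-X_{W'}$ as a function of the $z_e$ on walls belonging to $W\triangle W'$, with the other variables fixed. It is odd, and its partial derivatives are bounded by $2\omega$. Gaussian concentration gives

$$\mathbb P(X_W-X_{W'}>t)\le\exp\Big(-\frac{t^2}{8\omega^2dL^d|W\triangle W'|}\Big). \tag{S2}$$

Every edge of the nearest-neighbor boundary $\partial W$ has an endpoint in $S$, so $|\partial W|\le2dn$. For $r=1,2,4,\dots$, let $W_r$ be the union of the dyadic cubes of side $r$ that are more than half filled by $W$.

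In a box $q$ with sides between $r$ and $2r$, the discrete isoperimetric inequality says that $\min(|q\cap W|,|q\setminus W|)$ is at most $Cr$ times the number of edges of $\partial W$ in $q$. This has two consequences.

- $|W_r\triangle W_{2r}|\le Crn$.
- If exactly one of two face-adjacent $r$-cubes lies in $W_r$, their union contains at least $cr^{d-1}$ edges of $\partial W$. There are therefore $k\le Cnr^{1-d}$ such pairs, and each contains a point of $S$.

These pairs determine $W_r$. In particular, $W_r$ is empty for $r>C\sqrt n$.

Order the chosen points along a walk from $0$ that visits all of $S$ in at most $2n$ steps. Their successive displacements form a $k$-tuple of vectors of total length at most $2n$. For $0<t\le1$ there are at most $e^{2nt}(C/t)^{dk}$ such tuples, and each point lies in at most $2d$ pairs of cubes. Taking $t=r^{1-d}$, the number of possible pairs $(W_r,W_{2r})$ is at most

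$$\exp\big(Cnr^{1-d}\ln2r\big)\le\exp\big(Cnr^{-3/2}\big),$$

where we used $d\ge3$.

Apply (S2) to these pairs with threshold $A_2\,\omega nr^{-1/4}$. For $A_2$ large, the probability that any pair at scale $r$ exceeds it is at most $\exp(-nr^{-3/2})$. Summing the increments over $r$ gives $X_W\le A_1\omega n$ for all $W$, except with probability $C\ln(2n)\,e^{-cn^{1/4}}$.

The existence of a gain above $A(1+\omega)n$ is an open, local event, so its bound passes to the limit $\mathbb P$. Borel–Cantelli completes the proof. ∎

## III. Contours

### A. Labels

A block $u$ is *good* if it is regular and $\sigma_e=1$ for every stiff bond in $\Lambda_u''$. Otherwise it is *bad*. For a good block, (R1) shows that $\sigma$ has a constant value $a^\pm(u)$ on the tied sites of color $\pm$ in $\Lambda'_u$. We call $a(u)\in\mathcal G$ its *label*. Adjacent good blocks have equal labels.

A *contour* is a connected component of bad blocks. The *fill* $\bar\gamma$ of a finite contour $\gamma$ is its union with the finite components of its complement. The fills of two disjoint finite connected sets are nested or disjoint. Also $|\bar\gamma|\le|\gamma|^2$, since at most $|\gamma|$ lines parallel to the first axis meet $\bar\gamma$, each in at most $|\gamma|$ blocks.

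In each component of $\mathbb Z^d\setminus\gamma$, the blocks adjacent to $\gamma$ form a connected set [20]. They therefore share a label. Let $a_\gamma$ be this label for the infinite component; its type is the *exterior type* of $\gamma$. For $u\notin\gamma$, let $g_\gamma(u)$ be $a_\gamma$ times the label attached to the component of $u$.

Suppose that good blocks $u,v$ are joined by a path that meets only finite contours. Following the path gives

$$a(u)a(v)=\prod_\gamma g_\gamma(u)g_\gamma(v), \tag{S3}$$

where the product is over the contours that the path meets.

Given a finite family $\mathcal D$ of finite contours, we put

$$D=\bigcup_{\gamma\in\mathcal D}\gamma,\qquad g=\prod_{\gamma\in\mathcal D}g_\gamma,$$

and define $W$ from $g$ as in Sec. II.

### B. Choosing the contours to erase

For $h>0$, changing a region from type $-1$ to type $+1$ gains energy, but islands of type $+1$ inside it lose energy. Erasing every island would make $D$ too scattered for Lemma 4. As in Zahradník's treatment of unstable phases [16], we keep some of them. The following rule needs no length scale depending on $h$.

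**Lemma 5.** *Let $\gamma_0$ be a finite contour of exterior type $+1$. There are a family $\mathcal D\ni\gamma_0$ of contours in $\bar\gamma_0$ and a connected set $S\supset D$ with $|S|\le M|D|$, with the following properties. Let $F$ be the union of the fills of the other contours in $\bar\gamma_0$. Then:*

*(i) $F\cap D=\emptyset$, and $F$ covers at most a fraction $\delta$ of each finite component of $\mathbb Z^d\setminus D$.*

*(ii) A block of $\bar\gamma_0\setminus(D\cup F)$ is good, and it has type $-1$ exactly when it lies in $W$.*

*Proof.* Choose $\mathcal D\ni\gamma_0$ and a connected $S\supset D$ to maximize $M|D|-|S|$. The choice $D=S=\gamma_0$ shows that the maximum is positive, so $|S|\le M|D|$.

Let $\gamma\notin\mathcal D$ be a contour in $\bar\gamma_0$. If $S$ met $\bar\gamma$, it would meet $\gamma$, because $S$ is connected and contains $\gamma_0$. Adding $\gamma$ to both $D$ and $S$ would then increase the objective. Hence $F\cap S=\emptyset$.

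Partition a finite component of $\mathbb Z^d\setminus D$ into maximal dyadic cubes. Let $q$ be one of them, of side $r$. Its parent $q'$ meets $D$. Consequently, if $\gamma\notin\mathcal D$ lies in $\bar\gamma_0$ and $\bar\gamma$ meets $q$, then $\gamma$ itself meets $q'$. For dyadic $s$, let $k_s$ count these contours with $s\le|\gamma|<2s$.

If $s>r$, such a contour can be joined to $S$ with at most $2r\le s$ extra blocks. Adding it would increase the objective, so $k_s=0$.

If $s\le r$, take one corner from each dyadic $s$-cube in $q'$, forming a grid of mesh $s$. These corners can be joined to each other and to $S$ with at most $s(2r/s)^d$ blocks. Each of the $k_s$ contours can be joined to a corner with at most $s$ more. Maximality gives

$$(M-2)\,k_s\le(2r/s)^d .$$

Since $d\ge3$,

$$|q\cap F|\le\sum_s4s^2k_s\le\frac{2^{d+2}r^d}{M-2}\sum_ss^{2-d}\le\delta|q| .$$

This proves (i).

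For (ii), every bad block of $\bar\gamma_0$ lies in $D\cup F$. For any other block $u$, apply (S3) to a path within $\bar\gamma_0$ that ends at an exterior neighbor. It gives $a(u)=a_{\gamma_0}g(u)$. ∎

The proof uses only that adjacent good blocks have equal labels. It therefore applies to any field of labels and bad blocks with this property.

### C. The Peierls inequality

For a constant $K_1=K_1(d,L,M)$ fixed below, we assume for now that

$$K\ge K_1(1+h+\omega). \tag{S4}$$

For small $\varepsilon$, this holds in Theorem 1 and in Theorem 2(a). It holds in Theorem 2(b) when $h\le K/(3K_1)$. Section IV D treats the remaining range.

**Lemma 6.** *Almost surely, no sufficiently large connected set $S\ni0$ satisfies $D\subset S$ and $|S|\le3M|D|$, where $D$ is obtained by applying Lemma 5 to finitely many contours of exterior type $+1$ with disjoint fills.*

*Proof.* We complete $(D,g)$ to a surgery. On the blocks adjacent to a contour $\gamma\in\mathcal D$, the product $g(u)a(u)$ has a single value $b_\gamma$. Indeed, $g_\gamma a=a_\gamma$ there, and every other factor of $g$ is constant on $\gamma$ and its neighbors. On tied sites $x$ in the blocks of $\gamma$, set $\tau_x=b_\gamma^{\xi_x}$.

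Now take a loose cluster that meets $D$. The blocks it meets are pairwise adjacent. Those outside $D$ are good and have the same value of $g$, so $\sigma'$ is constant on the part of the cluster outside $D$. Extend this value to the whole cluster, using $+1$ if that part is empty.

Every stiff bond touching $D$ now has $\sigma'_e=1$. The contributions to $G$ are as follows.

- A bond not touching $D$ contributes $-2h\sigma_e$ if it is a wall belonging to $W$, and zero otherwise.
- A stiff bond touching $D$ contributes at least $2K\mathbf 1_{\{\sigma_e=-1\}}-2\omega|z_e|$.
- A wall touching $D$ contributes at least $-2h\sigma_e\mathbf 1_{\{e\text{ belongs to }W\}}-4h-2\omega|z_e|$.

Each regular block $u\in D$ has a stiff bond with $\sigma_e=-1$ in $\Lambda''_u$. The blocks $v$ with $e\subset\Lambda''_v$ are all bad and form a box of at most $5^d$ blocks, so $e$ touches $D$. By Lemma 3, at least half of the blocks of $D$ are regular. At least $5^{-d}|D|/2$ stiff bonds touching $D$ therefore have $\sigma_e=-1$.

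A block of $W\setminus F$ is good and has type $-1$. By (R2), its walls satisfy $-\sum\sigma_e=N_u-Y_u\ge\rho L^d$. For any other block this sum is at least $-dL^d$. Since $|W\cap F|\le\delta|W|$ and $\delta\le\rho/4d$, we obtain

$$G\ge5^{-d}K|D|-CML^d(h+\omega)|D|+h\rho L^d|W| .$$

Lemma 4 gives $G\le3MA(1+\omega)|D|$. For $K_1$ large, (S4) yields

$$\tfrac12\,5^{-d}K|D|+h\rho L^d|W|\le0, \tag{S5}$$

which is impossible. ∎

## IV. Proofs of Theorems 1 and 2

### A. The dominant label

Let the *sea* be the set of good blocks that lie in the fill of no finite contour.

**Lemma 7.** *Almost surely, all contours are finite, and the sea has density at least $1-\delta$ and carries a single label. If $h>0$, this label has type $+1$.*

*Proof.* Let $B_n=[-n,n]^d$, regarded as a set of blocks. Keep the label field on $B_{n-1}$, declare the shell $B_n\setminus B_{n-1}$ bad, and assign the label $(1,1)$ outside $B_n$. Apply Lemma 5 to the contour $\gamma_0$ containing the shell. Adding a path from the origin to $S$ keeps $|S|\le3M|D|$.

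Perform the surgery of Lemma 6 on the actual configuration, choosing $\tau$ arbitrarily wherever the rule is ambiguous. The estimates there can fail only within a bounded number of blocks of the shell. The noise terms on those bonds are already counted, so the right side of (S5) becomes $CKL^dn^{d-1}$. Almost surely,

$$|D|=O(n^{d-1}),\qquad\text{and, if }h>0,\quad|W|=O(n^{d-1}). \tag{S6}$$

Every block of $B_n$ that lies in an infinite contour belongs to $\gamma_0\subset D$. Such blocks have density zero, so by stationarity there are none.

Fix $s$, and consider the blocks of $B_n$ covered by fills of contours of size at most $s$. Apart from $O(sn^{d-1})$ blocks near the shell, they lie either in $F$ or in fills of members of $\mathcal D$ of size at most $s$. These two sets have at most $\delta|B_n|$ and $s|D|$ blocks, respectively. The covered density is therefore at most $\delta$.

By the ergodic theorem, this density is a conditional probability given the invariant events. Monotone convergence as $s\to\infty$ shows that the sea has density at least $1-\delta$. Its label is constant by (S3).

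Finally, sea blocks in $B_{n-1}$ lie outside $D\cup F$. If their type were $-1$, Lemma 5(ii) would put them all in $W$. For $h>0$, this contradicts (S6). ∎

### B. Proof of Theorem 1

Let $0<h\le\varepsilon$ and $|x-y|\ge L$. If $x$ and $y$ are both tied and both lie in sea blocks, then $\sigma_x\sigma_y=1$. If either is loose, Eq. (3) applies with $|\partial V|\le2dL^d$. Hence both

$$\big|C_P-\mathbb P(x,y\text{ tied})\big|\qquad\text{and}\qquad\big|C_M-\mathbb E[\xi_x\xi_y;\ x,y\text{ tied}]\big|$$

are at most $4\delta+4dL^dh$. By mixing and color symmetry, the subtracted quantities converge to $\mathbb P(0\text{ tied})^2$ and $0$. The first limit is within $2\delta$ of $\theta^2$. This proves the theorem for $h>0$ and small $\varepsilon$, and Proposition 1 gives the case $h<0$. ∎

### C. Proof of Theorem 2 under (S4)

*Normalization.* The tied sites of each color have density at least $\theta/3>2\delta$. The limiting averages of $\sigma$ over these two sets therefore have the signs of the two components of the sea label. These signs are translation invariant, do not involve $U$, and are unchanged by altering finitely many spins.

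If $h=0$, the map in Proposition 1 preserves $\mathbb P$ and reverses the type of the sea. Each type thus has probability $1/2$. By ergodicity of $(\xi,z)$, this remains true conditionally on $(\xi,z)$. For $h=0$ we condition on type $+1$ until the last step of the proof.

Let $\bar\sigma=\pm\sigma$, with the sign chosen so that the sea label is $(1,1)$. The conditional law $\nu$ of $\bar\sigma$ given $(\xi,z)$ is a Gibbs measure for $J$, because the sign is a tail function. Sample $\sigma^1$ and $\sigma^2$ independently from $\nu$. Lemmas 6 and 7 hold for each of them.

*Absence of infinite disagreement paths.* We claim that there is no infinite self-avoiding path of live bonds on which $\sigma^1\ne\sigma^2$.

In each replica, the complement of the sea is a disjoint union of maximal fills. Indeed, a block lies in only finitely many fills, since a path from it to the sea meets all the corresponding contours. The exterior neighbors of a maximal fill lie in the sea, so its contour has exterior type $+1$. Let $T$ be the union of these fills over both replicas.

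Outside $T$, the replicas agree on tied sites and (R3) holds. Each stretch of the supposed path outside $T$ therefore has diameter less than $L$. The path thus yields infinitely many blocks of $T$, with consecutive ones at distance at most $2$.

Discard any fill contained in a fill of the other replica, keeping one copy of equal fills. If two remaining fills intersect, their contours intersect, since they are not nested. If they are disjoint and within distance $2$, their contours are within distance $2$. We obtain arbitrarily large finite families of contours that contain a fixed contour and are connected by steps of length at most $2$.

Apply Lemma 5 to every member of such a family. Let $D^1$ and $D^2$ be the resulting sets in the two replicas. Join the sets $S$ from that lemma using one extra block per contour, and add a fixed path to the origin. This gives a connected set $S\ni0$ containing $D^1\cup D^2$, with

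$$|S|\le(M+1)\big(|D^1|+|D^2|\big)+O(1).$$

For a large family, $|S|\le3M\max_i|D^i|$. This contradicts Lemma 6 and proves the claim.

*Decay of covariances.* We use the two-replica cluster move of Ref. [21]. Call a bond *active* if the replicas disagree at both endpoints, $J_e\sigma_e^1>0$, and $U_e\le1-e^{-4|J_e|}$. Active bonds are live, so all their components are finite.

An inactive bond with two disagreeing endpoints has weight $e^{-2|J_e|}$, whatever the sign of $\sigma^1_e$. A bond with exactly one disagreeing endpoint has weight $1$. By the Gibbs property, exchanging the replicas on one finite active component preserves the joint law of the replicas and the active set.

This exchange reverses $(\sigma^1_x-\sigma^2_x)(\sigma^1_y-\sigma_y^2)$ when the component contains $x$ but not $y$. Therefore

$$\mathbb E\,\big|\mathrm{Cov}_\nu(\sigma_x,\sigma_y)\big|\le2\,\mathbb P(x,y\text{ lie in the same active component})\longrightarrow0 .$$

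The function $m_x=\nu(\sigma_x)$ is a translation-covariant function of the mixing field $(\xi,z)$. It follows that

$$\mathbb E[\sigma_x\sigma_y]\to m^2,\quad m=\mathbb E\,\bar\sigma_0,\qquad\qquad\mathbb E[s_xs_y]\to\big(\mathbb E\,\xi_0\bar\sigma_0\big)^2=0 .$$

The last equality holds because $\xi\mapsto-\xi$ preserves the law and leaves $\bar\sigma$ unchanged.

*The value of $m$.* We have $\mathbb E[\bar\sigma_0;\,0\text{ tied}]\ge\theta-3\delta$.

In case (a), flipping a loose cluster $V$ changes the Gibbs weight by a factor of at most $\exp(2\sum_{e\in\partial V}|J_e|)$. The loose contribution is thus at most $CL^d(h+\omega)\le\delta$ in absolute value, and $m^2\ge\theta^2/2$.

In case (b), the loose contribution is at least $-(1-\theta+\delta)$. So $m\ge2\theta-1-4\delta\ge0.96$.

This proves (5) for $h>0$, and duality proves it for $h<0$. At $h=0$, the two types have probability $1/2$ and are exchanged by duality. This gives the middle line of (5) and the stated mixture. ∎

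### D. The remaining range in Theorem 2(b)

Suppose that $h>K/(3K_1)$. Then every coupling has mean at least $h$, and (4) gives $h\ge(1+\omega)/(6K_1\varepsilon)$.

We repeat the argument with all sites assigned the same color and with $L=1$. Every bond is now treated as stiff, every site as tied, and every block as regular. A good block has label $(\sigma_u,\sigma_u)$. There are no walls, and $W$ is always empty.

Lemma 4 holds with $X_W=0$, and Lemma 5 is unchanged. The lower bound in Lemma 6 becomes

$$G\ge2\cdot5^{-d}h|D|-CM\omega|D| .$$

For small $\varepsilon$, this exceeds the upper bound of Lemma 4 by at least $5^{-d}h|D|$. Lemmas 6 and 7 follow as before.

Normalize $\sigma$ by the sign of its average over all sites. The two replicas can then disagree only inside $T$, so the argument of Sec. IV C applies. It gives $q_M=0$ and $q_P=m^2$, with $m\ge1-2\delta$. Duality covers $h<-K/(3K_1)$. This completes the proof of Theorem 2. ∎

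## V. Two-dimensional results

We use two known facts for $d=2$ and $\beta<\beta_c$, with constants depending on $\beta$.

- The cluster of the origin has diameter at least $r$ with probability at most $Ce^{-cr}$ [22].
- The magnetization at the center of a box of radius $r$ with plus boundary conditions is at most $Ce^{-cr}$ [23].

*Proof of Theorem 3.* At $h=0$, Eq. (3) bounds $|C_P(x,y)|$ by the probability that $x$ and $y$ lie in the same cluster. By the first fact, this tends to zero.

For the second assertion, Griffiths' inequality bounds $|\langle\sigma_x\sigma_y\rangle_Q|$ by the correlation with couplings $|J_e|$. The random-cluster measure for those couplings is dominated by independent percolation with parameters $1-e^{-2|J_e|}$. Consequently, $C_Q(x,y)$ is at most the probability that a live path from $x$ reaches distance $|x-y|$.

Call a block $u$ *unsafe* if $\Lambda'_u$ contains a tied site or $\Lambda''_u$ contains a live wall. Any live path from $\Lambda_u$ that leaves $\Lambda_u'$ makes $u$ unsafe.

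Condition on all variables outside the concentric box of side $7L$. By monotone coupling and the second fact, this changes the law of $\xi$ in $\Lambda''_u$ by at most $CL^2e^{-cL}$ in total variation. The conditional probability that $u$ is unsafe is therefore at most

$$CL^2e^{-cL}+CL^2(|h|+\omega).$$

Choosing $L$ large and then $\varepsilon$ small makes this less than any prescribed $p$.

A long live path gives a self-avoiding path of $n$ unsafe blocks, with $n$ proportional to $|x-y|$. At least $n/64$ of these blocks are congruent modulo $8$, and they are all unsafe with probability at most $p^{n/64}$. There are at most $8^n$ such paths from a given block. For small $p$, $C_Q$ therefore decays exponentially. ∎
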